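# Optimal Lipschitz Scoring Rules for Multivariate Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Gaussian predictive model calls for a proper scoring rule whose gradients stay bounded near singular covariances, and which still notices errors in directions of small variance. The log score lacks the first property and the Gaussian kernel score the second. We determine how far the two can be combined. Every proper score that is 1-Lipschitz in the mean and a covariance factor has divergence at most $20\Delta$, where $\Delta$ is the Jensen gap of $\operatorname{tr}\operatorname{Cov}^{1/2}$. In dimension $d$, an explicit multiscale score has divergence at least $\Delta/72$ and Lipschitz constant $O(d)$. After normalization, it therefore dominates every 1-Lipschitz proper score on every pair of Gaussians up to a factor of order $d$. This order cannot be improved, and for $d\ge2$ no kernel score achieves any finite factor. More generally, a Lipschitz score computed from $m$ independent ensemble members can achieve a finite factor if and only if $m\ge d+1$. Sufficiency comes from a new family of scores built on the nuclear norm of the centred ensemble. They are strictly proper for all distributions with a finite mean and reduce to the energy score at $m=2$.

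## 1 INTRODUCTION

Probabilistic models of spatial fields and multivariate time series are usually trained by minimizing a proper scoring rule [2]. Such targets are strongly dependent, so their covariances have small eigenvalues. The log score reacts strongly to these directions, but its gradients are unbounded, which makes training difficult [3].

Bülte, Partow, Gupta, Esser and Kutyniok [1] therefore train their method SCORE with the Gaussian kernel score. They prove that this score is globally Lipschitz in the mean and the covariance factor, singular covariances included. Their experiments also suggest a cost: on several data sets, models trained with the kernel score have extremely large test log scores. The weak response of the energy score to dependence is a related and older concern [4, 5, 6].

This raises the question whether the lost sensitivity is the price of bounded gradients or a defect of the particular score. We answer it over all proper scores and all pairs of Gaussians. Part of the loss is unavoidable, and kernel scores lose an unbounded factor beyond that part. Table 1 shows the simplest instance.

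**Table 1.** Divergence when the target has standard deviation $\varepsilon\to0$ in one direction and $1$ in the others, and the prediction collapses that direction. Here $d\ge2$ is fixed.

| Score | Bounded gradients | Divergence |
|---|---|---|
| Log score | no | $\infty$ |
| Any Lipschitz proper score | yes | $O(\varepsilon)$ |
| Gaussian kernel score | yes | $O(\varepsilon^4)$ |
| Any Lipschitz proper score with $m\le d$ members | yes | $o(\varepsilon)$ in almost every position |
| Multiscale score (ours) | yes | $\Theta(\varepsilon)$ |
| Nuclear score, $m\ge d+1$ (ours) | yes | $\Theta(\varepsilon)$ |

**Contributions.**

*1.* We bound the divergence of every Lipschitz proper score by one explicit quantity, with a constant free of the dimension (Theorem 3.1).

*2.* We construct a score that dominates all Lipschitz proper scores up to a factor $O(d)$, regardless of condition numbers, and show that this order is optimal (Theorems 3.2 and 3.3).

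*3.* We extend the energy score to a family of strictly proper scores. For sample-based scores, we identify $d+1$ as the exact ensemble size at which a finite factor becomes possible (Theorems 3.4 and 3.5).

*4.* We deduce a fast learning rate in Wasserstein distance that needs no lower bound on the variances (Corollary 3.6).

## 2 BACKGROUND

Let $\mathcal G$ be the set of Gaussian laws on $\mathbb R^d$, singular ones included, and let $\mathcal P_1$ be the set of laws with a finite first moment. We write $W$ for the 2-Wasserstein distance and $\mathrm{TV}$ for the total variation distance. For Gaussians [7],
$$W\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)^2=|\mu-\mu'|^2+\min\|L-L'\|_F^2,\tag{1}$$
where the minimum is over square matrices with $LL^\top=\Sigma$ and $L'L'^\top=\Sigma'$. Further notation is collected in Appendix A.

### 2.1 Stable scoring rules

A score is a real function $S(P,y)$ of a prediction $P$ and an observation $y$, Borel in $y$. We call it *$\Lambda$-stable* if
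$$|S(P,y)-S(P',y)|\le\Lambda\,W(P,P')\qquad\text{for all }P,P'\in\mathcal G,\ y\in\mathbb R^d .$$
By (1), this says that $(\mu,L)\mapsto S(\mathcal N(\mu,LL^\top),y)$ is $\Lambda$-Lipschitz for every $y$. The proof of [1, Theorem 3.1] establishes this property for the Gaussian kernel score.

The *divergence* of $S$ is
$$D_S(P,Q)=\mathbb E_{Y\sim Q}\big[S(P,Y)-S(Q,Y)\big].$$
The score is *proper* on a class if $D_S\ge0$ there, and *strictly proper* if moreover $D_S(P,Q)=0$ forces $P=Q$. The class is $\mathcal G$ unless stated otherwise.

Multiplying a score by a constant rescales its divergence and its gradients alike, so we compare scores at equal Lipschitz constant. A stable proper score is *$K$-optimal* if it has a 1-stable positive multiple $S$ such that
$$D_{S'}(P,Q)\le K\,D_S(P,Q)\qquad\text{for all 1-stable proper }S'\text{ and all }P,Q\in\mathcal G .$$
The competitor $S'$ may be designed for the particular pair $(P,Q)$.

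### 2.2 Kernel and ensemble scores

A *Lipschitz $m$-member score* has the form
$$S(P,y)=\mathbb E\,\sigma(X_1,\dots,X_m,y),\qquad X_1,\dots,X_m\sim P\text{ independent},$$
with $\sigma$ Lipschitz. Such a score is stable. If it is proper, then $\sigma$ is a fair ensemble score in the sense of [8].

A kernel score, normalized as in [1], is
$$S(P,y)=\mathbb E\rho(X_1,y)-\tfrac12\mathbb E\rho(X_1,X_2),\qquad \rho(x,y)=\tfrac12k(x,x)+\tfrac12k(y,y)-k(x,y),$$
with $k$ positive definite. Since $\rho(x,y)=S(\delta_x,y)$ is symmetric, stability makes $\rho$ Lipschitz. Every stable kernel score is thus a Lipschitz 2-member score that is proper on $\mathcal P_1$. Examples are the Gaussian kernel score, the energy score, sums of marginal CRPS values, and positive combinations of these.

## 3 METHODOLOGY

### 3.1 A Ceiling for Stable Scores

For a prediction $P=\mathcal N(\mu,\Sigma)$ and a target $Q=\mathcal N(\mu+b,\Gamma)$, put
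$$M=\tfrac12(\Sigma+\Gamma)+\tfrac14bb^\top,\qquad \Delta(P,Q)=\operatorname{tr}M^{1/2}-\tfrac12\operatorname{tr}\Sigma^{1/2}-\tfrac12\operatorname{tr}\Gamma^{1/2}.\tag{2}$$
The matrix $M$ is the covariance of the mixture $(P+Q)/2$.

**Theorem 3.1 (Ceiling).** *Every $\Lambda$-stable proper score satisfies $D_S(P,Q)\le20\Lambda\,\Delta(P,Q)$ for all $P,Q\in\mathcal G$.*

The proof is in Appendix B. It assumes neither differentiability nor invariance of the score.

To interpret $\Delta$, let $\Sigma=\operatorname{diag}(\sigma_i^2)\succ0$ and $\Gamma=\Sigma+X$. To second order in $(b,X)$,
$$\Delta(P,Q)\approx\frac18\sum_i\frac{b_i^2}{\sigma_i}+\frac1{16}\sum_{i,j}\frac{X_{ij}^2}{\sigma_i\sigma_j(\sigma_i+\sigma_j)} .$$
Up to absolute constants, each coefficient is the geometric mean of the corresponding coefficients of $W^2$ and of the Kullback–Leibler divergence.

### 3.2 The Multiscale Score

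For a matrix $A$ and a scale $s>0$, write $A_s=A+s^2I$. Let
$$\theta=\frac1{10(d+3)},\qquad N=(1-\theta)\Sigma,\qquad r=y-\mu .$$
We define the *multiscale score* by
$$S_\star(P,y)=\operatorname{tr}\Sigma^{1/2}+\frac2{\pi\theta}\int_0^\infty(1-k_s)\,ds,\qquad k_s=\Big(\frac{\det\Sigma_s}{\det N_s}\Big)^{1/2}\exp\Big(-\frac\theta2\,r^\top N_s^{-1}r\Big).\tag{3}$$
The integral converges for singular $\Sigma$ as well. Like the Gaussian kernel score, the integrand needs two determinants and one quadratic form. For the circulant core of [1], each value of it costs $O(d)$ after a single FFT.

**Theorem 3.2 (Attaining the ceiling).** *The score $S_\star$ is $23(d+3)$-stable and strictly proper on $\mathcal G$. Its divergence satisfies*
$$D_\star(P,Q)\ \ge\ \frac{\Delta(P,Q)}{72}\qquad\text{for all }P,Q\in\mathcal G .$$

For comparison, the gradient of the log score in $L$ has root mean square $\sqrt{d^2+d}$ when prediction and target are both $\mathcal N(0,I)$. The largest gradient of $S_\star$, over all predictions and observations, is at most of that order.

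**Theorem 3.3 (Optimal factor).** *The score $S_\star$ is $Cd$-optimal for an absolute constant $C$. For $d\ge2$, no score is $K$-optimal with $K<d/240$.*

Both theorems are proved in Appendix C. By Theorems 3.1 and 3.2, a stable proper score is $K$-optimal for some finite $K$ exactly when $D_S\ge c\Delta$ for some $c>0$.

### 3.3 Ensemble Scores

Many generative models provide only samples. For $x_1,\dots,x_m\in\mathbb R^d$ with mean $\bar x$, let
$$\nu(x_1,\dots,x_m)=\operatorname{tr}\Big(\frac1m\sum_i(x_i-\bar x)(x_i-\bar x)^\top\Big)^{1/2}.$$
This is $m^{-1/2}$ times the nuclear norm of the centred ensemble matrix. We define the *nuclear score* by
$$S_m(P,y)=m\,\mathbb E\,\nu(y,X_2,\dots,X_m)-(m-1)\,\mathbb E\,\nu(X_1,\dots,X_m).\tag{4}$$
It has no bandwidth, and an unbiased estimate takes two singular value decompositions. Since $\nu(x_1,x_2)=|x_1-x_2|/2$, the score $S_2$ is the energy score. We write $D_m$ for the divergence of $S_m$.

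**Theorem 3.4 (Nuclear score).** *Let $m\ge2$.*

*(i) $S_m$ is a Lipschitz $m$-member score. It is $2m\sqrt d$-stable and strictly proper on $\mathcal P_1$.*

*(ii) There is an absolute constant $C_0$ such that $D_m\ge\Delta/72$ on $\mathcal G$ whenever $m\ge C_0d$.*

*(iii) If $d\ge2$ and $m\ge d+1$, then $D_m\ge c_{d,m}\Delta$ on $\mathcal G$ for some $c_{d,m}>0$.*

In particular, $S_m$ is $O(d^{3/2})$-optimal at $m=\lceil C_0d\rceil$. The ensemble size in (iii) cannot be reduced by any choice of $\sigma$.

**Theorem 3.5 (Small ensembles).** *Let $d\ge2$ and $m\le d$, and let $S$ be a Lipschitz $m$-member score that is proper on $\mathcal P_1$. For a unit vector $w$ and $a\in\mathbb R$, put*
$$Q_\varepsilon=\mathcal N\big(aw,\ I-(1-\varepsilon^2)ww^\top\big).$$
*For almost every $(w,a)$, as $\varepsilon\downarrow0$,*
$$D_S(Q_0,Q_\varepsilon)=o(\varepsilon),\qquad\text{whereas}\qquad\Delta(Q_0,Q_\varepsilon)=\tfrac{\sqrt2-1}2\,\varepsilon .$$
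*Hence $S$ is not $K$-optimal for any finite $K$. This applies to every stable kernel score.*

Both theorems are proved in Appendix D.

### 3.4 Finite-Sample Error

Consider $n$ i.i.d. pairs $(X_j,Y_j)$ with Gaussian conditional law $Q(x)$. Let $\mathcal F$ be a class of measurable maps from inputs to $\mathcal G$, with covering numbers $\mathfrak N(\eta)$ in the metric $\sup_xW(f(x),f'(x))$. Let $\hat f$ minimize the empirical multiscale score over $\mathcal F$, and put $\mathcal R(f)=\mathbb E_XD_\star(f(X),Q(X))$.

**Corollary 3.6 (Fast rate).** *Suppose that all $Q(x)$ and $f(x)$ have mean of norm at most $R$ and covariance at most $R^2I$. There is an absolute constant $C$ such that, for every $\eta>0$, with probability at least $1-\alpha$,*
$$\frac{\mathbb E_XW(\hat f(X),Q(X))^2}{CR}\le\mathcal R(\hat f)\le2\inf_{f\in\mathcal F}\mathcal R(f)+\frac{Cd^2R}{n}\log\frac{2\mathfrak N(\eta)}\alpha+Cd\,\eta .$$

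Targets and predictions may be singular. The gap in Table 1 also affects which model the data select.

**Proposition 3.7 (Collapse).** *Let $d\ge2$, draw $n$ observations from $Q_\varepsilon$, and compare the average scores of $Q_0$ and $Q_\varepsilon$.*

*(i) Under a Gaussian kernel score of fixed bandwidth, $Q_0$ wins with probability tending to $1/2$ if $n\to\infty$ and $n\varepsilon^4\to0$.*

*(ii) Under $S_\star$, it wins with probability at most $e^{-cn/d^2}$ for every $\varepsilon>0$, where $c>0$ is absolute.*

The proofs are in Appendix E. Part (i) is one possible mechanism for the large log scores reported in [1].

## 4 RELATED WORK

The closest work is [1], which supplies the notion of stability and verifies it for one score. Other multivariate scores address sensitivity without being stable. The MVG-CRPS of Zheng and Sun [9] sums the CRPS over the eigenvectors of the prediction. Its entropy is proportional to $\operatorname{tr}\Sigma^{1/2}$, as is that of $S_\star$, but it is discontinuous at repeated eigenvalues. The conditional CRPS [10] uses conditional means, whose derivatives are unbounded near singular covariances. The weight $1/\sigma$ that $\Delta$ places on mean errors also appears in the $\beta$-NLL of [3] at $\beta=1/2$.

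Bounding the gradient of a loss is classical in robust statistics. The exponential weight in (3) is in the spirit of density power divergences [11]. The lower bound in Theorem 3.3 adapts the Cauchy–Schwarz bound on gross-error sensitivity [12]. That theory optimizes an estimating equation locally, whereas we require one proper loss that is optimal at all pairs. Jaffe et al. [13] combine Fisher and Wasserstein geometry to study estimators under perturbations of the data. The Wasserstein distance itself has biased sample gradients [14]. Kunkel, Trabs and Gneiting [15] give a minimax theory for regression under Fourier scores, which generalize the energy score.

Among ensemble scores, the fair log score of Leutbecher and Baran [16] also needs more members than dimensions, but it assumes normality and is not stable. Pronzato, Wynn and Zhigljavsky [17] build Bregman divergences from design criteria and random simplices. Theirs depend only on the first two moments. We are not aware of earlier work on the scores (4) for $m\ge3$.

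Several of our tools are known. For $b=0$, the quantity $\Delta$ is a matrix Jensen divergence, and its representation through log-determinants follows Virosztek [18] and Sra [19]. The proof of Theorem 3.1 follows the comparison arguments for Hamilton–Jacobi equations [20]. The positive definite expansions in Appendix D are versions of a classical property of hyperbolic space [21]. Proving concavity of an expectation through its pairwise second differences has a precedent in [22].

## 5 CONCLUSION

Bounded gradients limit the sensitivity of a proper score on Gaussians to the Jensen gap of $\operatorname{tr}\operatorname{Cov}^{1/2}$. One explicit score reaches this limit up to the best possible order in the dimension. Kernel scores miss it by an unbounded factor, and sample-based scores can reach it, up to a finite factor, exactly from $d+1$ members on.

**Limitations and future work.** The optimality statements concern Gaussian pairs, although the nuclear score is strictly proper in general. The constants are not optimized, and $c_{d,m}$ comes from a compactness argument. We do not know whether an ensemble score can be $O(d)$-optimal. We have run no experiments and have not analysed the quadrature error in (3). Finally, by Theorem 3.1, no stable score can control the log score uniformly over $\mathcal G$.

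## References

[1] C. Bülte, E. Partow, A. Gupta, P. Esser, G. Kutyniok. SCORE: Spectral correlation estimation for multivariate Gaussians. arXiv:2610.12096, 2026.

[2] T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

[3] M. Seitzer, A. Tavakoli, D. Antic, G. Martius. On the pitfalls of heteroscedastic uncertainty estimation with probabilistic neural networks. *ICLR*, 2022.

[4] P. Pinson, J. Tastu. Discrimination ability of the energy score. Technical report, DTU, 2013.

[5] M. Scheuerer, T. Hamill. Variogram-based proper scoring rules for probabilistic forecasts of multivariate quantities. *Mon. Weather Rev.*, 2015.

[6] É. Marcotte, V. Zantedeschi, A. Drouin, N. Chapados. Regions of reliability in the evaluation of multivariate probabilistic forecasts. *ICML*, 2023.

[7] R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.

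[8] C. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.*, 2014.

[9] V. Z. Zheng, L. Sun. MVG-CRPS: A robust loss function for multivariate probabilistic forecasting. arXiv:2410.09133.

[10] D. Roordink, S. Hess. Scoring rule nets: beyond mean target prediction in multivariate regression. arXiv:2409.14456.

[11] A. Basu, I. Harris, N. Hjort, M. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 1998.

[12] F. Hampel, E. Ronchetti, P. Rousseeuw, W. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[13] A. Q. Jaffe, C. Yang, N. García Trillos, B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

[14] M. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

[15] L. Kunkel, M. Trabs, T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

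[16] M. Leutbecher, S. Baran. Ensemble size dependence of the logarithmic score for forecasts issued as multivariate normal distributions. arXiv:2405.13400.

[17] L. Pronzato, H. Wynn, A. Zhigljavsky. Bregman divergences based on optimal design criteria and simplicial measures of dispersion. arXiv:1809.01455.

[18] D. Virosztek. The metric property of the quantum Jensen–Shannon divergence. *Adv. Math.*, 2021.

[19] S. Sra. Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. *Linear Algebra Appl.*, 2021.

[20] M. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS*, 1983.

[21] J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.

[22] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.

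[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

# Appendix

## A Notation and the Jensen gap

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $C$ for absolute constants. For $A\succeq0$ and $a,c>0$,
$$\operatorname{tr}A^{1/2}=\frac1\pi\int_0^\infty\log\det(I+A/s^2)\,ds,\tag{5}$$
$$\int_0^\infty\!\frac{ds}{(a^2+s^2)(c^2+s^2)}=\frac{\pi}{2ac(a+c)},\qquad\int_0^\infty\!\frac{s^2\,ds}{(a^2+s^2)(c^2+s^2)}=\frac\pi{2(a+c)} .\tag{6}$$
For symmetric $X$, the quantity $\operatorname{tr}[(A^{-1}X)^2]$ is nonincreasing in $A\succ0$. With the notation of (2), define the discrepancy at scale $s$ by
$$\chi_s=\tfrac12\operatorname{tr}\big[(M_s^{-1}(\Gamma-\Sigma))^2\big]+b^\top M_s^{-1}b .$$
Since $\pm(\Gamma-\Sigma)\preceq2M$ and $bb^\top\preceq4M$, its two terms are at most $2d$ and $4$.

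**Lemma A.1.** *For $P,Q\in\mathcal G$,*
$$W(P,Q)^2\le8\|M\|^{1/2}\Delta(P,Q)\qquad\text{and}\qquad\Delta(P,Q)\le\frac1\pi\int_0^\infty\chi_s\,ds .$$

*Proof.* Adding a small multiple of $I$ to both covariances does not increase $\chi_s$. By continuity we may therefore assume $\Sigma,\Gamma\succ0$. The gap between $A\mapsto\operatorname{tr}A^{1/2}$ and its tangent at $M$ is
$$\beta(A)=\operatorname{tr}M^{1/2}+\tfrac12\operatorname{tr}[M^{-1/2}(A-M)]-\operatorname{tr}A^{1/2}=\tfrac12\operatorname{tr}\big[M^{-1/2}(M^{1/2}-A^{1/2})^2\big].$$
By the definition of $M$,
$$\Delta=\tfrac12\beta(\Sigma)+\tfrac12\beta(\Gamma)+\tfrac18b^\top M^{-1/2}b .$$
Hence $8\|M\|^{1/2}\Delta\ge\|\Sigma^{1/2}-\Gamma^{1/2}\|_F^2+|b|^2$, which is at least $W^2$ by (1).

By (5), the negative Hessian of $\operatorname{tr}A^{1/2}$ is
$$\mathcal H_A(X)=\frac1\pi\int_0^\infty\operatorname{tr}[(A_s^{-1}X)^2]\,ds .$$
It is nonincreasing in $A$ and homogeneous of degree $-3/2$ in $A$. Since $(1-t)M+tA\succeq(1-t)M$, Taylor's formula gives
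$$\beta(A)\le\int_0^1(1-t)^{-1/2}dt\ \mathcal H_M(A-M)=2\mathcal H_M(A-M).$$
The parallelogram law now yields
$$\Delta\le\tfrac12\mathcal H_M(\Gamma-\Sigma)+2\mathcal H_M(bb^\top/4)+\tfrac18b^\top M^{-1/2}b .$$
With $v_s=b^\top M_s^{-1}b/4\le1$, the last two terms equal $\frac1\pi\int(2v_s^2+v_s)\,ds\le\frac1\pi\int4v_s\,ds$. ∎

## B The ceiling

### Proof of Theorem 3.1

Let $\Lambda=1$, fix $Q$, and put $G(P)=D_S(P,Q)$. For $P,P'\in\mathcal G$, the function $S(P,\cdot)-S(P',\cdot)$ is bounded by $W(P,P')$. By propriety, its integral against $P$ is nonpositive. Integrating it against $Q$ therefore gives
$$G(P)-G(P')\le\min\{1,\,2\mathrm{TV}(P,Q)\}\,W(P,P').\tag{7}$$

*Step 1: $G-20\Delta(\cdot,Q)$ has a maximizer.* This function is continuous. The number $\operatorname{tr}M^{1/2}$ is at least $\operatorname{tr}\Sigma^{1/2}/\sqrt2$ and at least $|b|/2$. Combining these bounds with weights $4/5$ and $1/5$ gives
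$$20\Delta\ge1.3\operatorname{tr}\Sigma^{1/2}+2|b|-10\operatorname{tr}\Gamma^{1/2}.$$
On the other hand,
$$G(P)\le W(P,Q)\le|b|+\operatorname{tr}\Sigma^{1/2}+\operatorname{tr}\Gamma^{1/2}.$$
So the difference tends to $-\infty$ as $(\mu,\Sigma)\to\infty$, and a maximizer $P$ exists. It suffices to show $P=Q$, because the maximum is then zero.

*Step 2: the first-order condition.* If $M=0$, then $P=Q$. Otherwise, the range $V$ of $M$ contains $b$ and the ranges of $\Sigma$ and $\Gamma$. We compare $P$ only with Gaussians supported on $\mu+V$, and regard all matrices as operators on $V$. There $M\succ0$.

For $P'=\mathcal N(\mu',L'L'^\top)$, let $M'$ be the matrix (2) of the pair $(P',Q)$, and put
$$\Phi(\mu',L')=\operatorname{tr}M'^{1/2}-\tfrac12\operatorname{tr}L'-\tfrac12\operatorname{tr}\Gamma^{1/2}.$$
The trace is at most the nuclear norm, so $\Delta(P',Q)\le\Phi(\mu',L')$, with equality at $(\mu,\Sigma^{1/2})$. Near that point $\Phi$ is smooth. Its gradient there is $(-v/4,\,E/2)$, where
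$$v=M^{-1/2}b,\qquad E=M^{-1/2}\Sigma^{1/2}-I .$$
Let $g$ be the norm of this gradient. A step of length $t$ against the gradient gives $P'$ with $W(P,P')\le t$ and $\Delta(P,Q)-\Delta(P',Q)\ge gt-o(t)$. Maximality of $P$ and (7) imply
$$20g\le\min\{1,\,2\mathrm{TV}(P,Q)\}.\tag{8}$$

*Step 3: a reverse inequality.* We have $\|E\|_F\le2g$, $|v|\le4g$ and $g\le1/20$. After the linear map $M^{-1/2}$, the means differ by $v$ and the covariances are
$$\Sigma'=(I+E)(I+E)^\top=:I+U,\qquad\Gamma'=I-U-\tfrac12vv^\top .$$
Here $\|U\|_F\le4g+4g^2\le4.2g$ and $\frac12|v|^2\le0.4g$. So $\Sigma',\Gamma'\succeq\frac34I$ and $\|\Sigma'-\Gamma'\|_F\le9g$. Pinsker's inequality, applied in both directions, gives
$$\begin{aligned}4\,\mathrm{TV}(P,Q)^2&\le\tfrac12\operatorname{tr}\big[\Gamma'^{-1}(\Sigma'-\Gamma')\Sigma'^{-1}(\Sigma'-\Gamma')\big]+\tfrac12v^\top(\Sigma'^{-1}+\Gamma'^{-1})v\\&\le72g^2+\tfrac{64}3g^2\le100g^2 .\end{aligned}$$
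With (8), we obtain $20g\le2\mathrm{TV}(P,Q)\le10g$. Hence $g=0$ and $P=Q$. ∎

## C The multiscale score

Put $\kappa=(1-\theta)^{-(d+4)/2}$. Bernoulli's inequality gives $\kappa\le16/15$. We have $0\le k_s\le\kappa$ and
$$1-\frac{\theta|r|^2}{2s^2}\le k_s\le\exp\frac{\theta\operatorname{tr}\Sigma}{2s^2}.$$
So the integral in (3) converges absolutely and may be exchanged with Gaussian expectations.

### C.1 Proof of Theorem 3.2

*Step 1: stability.* Let $\Sigma=LL^\top$. For $0<\eta<1$, the function $J=\frac2{\pi\theta}\int_\eta^{1/\eta}k_s\,ds$ is smooth in $(\mu,L)$. Using $\Sigma_s^{-1}-(1-\theta)N_s^{-1}=\theta s^2\Sigma_s^{-1}N_s^{-1}$, we find
$$\nabla_\mu J=\frac2\pi\int_\eta^{1/\eta}k_sN_s^{-1}r\,ds,\qquad\nabla_LJ=T_1+T_2,$$
where
$$T_1=\frac2\pi\int_\eta^{1/\eta}k_s\,s^2\Sigma_s^{-1}N_s^{-1}L\,ds,\qquad T_2=\frac{2(1-\theta)}\pi\int_\eta^{1/\eta}k_s\,N_s^{-1}rr^\top N_s^{-1}L\,ds .$$
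To bound their norms, we may take $L=\operatorname{diag}(\sigma_i)$ with $\sigma_i\ge0$, by the singular value decomposition. By (6), $T_1$ is diagonal with entries between $0$ and $\kappa/(1+\sqrt{1-\theta})\le1$. Thus $\|T_1\|_F\le\sqrt d$.

The function $q(s)=\theta r^\top N_s^{-1}r$ decreases to zero. Let $U$ be exponential with mean $2$, so that $k_s\le\kappa\,\mathbb P(U\ge q(s))$. Let $s_U$ be the least $s\ge\eta$ with $q(s)\le U$, and put $a_i^2=(1-\theta)\sigma_i^2+s_U^2$. Then
$$\sum_i\frac{r_i^2}{a_i^2}\le\frac U\theta,\qquad(1-\theta)\sigma_i^2+(s_U+t)^2\ge a_i^2+t^2\quad\text{for }t\ge0 .$$
Integrating entrywise over $s=s_U+t$ and using (6), we get
$$|(\nabla_\mu J)_i|\le\kappa\,\mathbb E\frac{|r_i|}{a_i},\qquad|(T_2)_{ij}|\le\kappa\,\mathbb E\frac{|r_i||r_j|(1-\theta)\sigma_j}{a_ia_j(a_i+a_j)}\le\kappa\,\mathbb E\frac{|r_i||r_j|}{a_ia_j}.$$
Hence $|\nabla_\mu J|\le\kappa\sqrt{2/\theta}\le5\sqrt{d+3}$ and $\|T_2\|_F\le2\kappa/\theta$.

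The term $\operatorname{tr}\Sigma^{1/2}$ is the nuclear norm of $L$ and is $\sqrt d$-Lipschitz. Letting $\eta\to0$, the Lipschitz constant of $S_\star$ in $L$ is at most
$$2\sqrt d+\tfrac{64}3(d+3)\le22(d+3).$$
The joint constant in $(\mu,L)$ is therefore at most $23(d+3)$.

*Step 2: the divergence at one scale.* Let $\lambda_i=\lambda_i(s)$ be the ordered eigenvalues of $\Sigma_s^{-1}\Gamma_s$, and let $\rho=b^\top((1-\theta)\Sigma_s+\theta\Gamma_s)^{-1}b$. A Gaussian integral gives
$$\mathbb E_{Y\sim Q}\,k_s=e^{-\theta\rho/2}\prod_i\big(1+\theta(\lambda_i-1)\big)^{-1/2}.$$
This equals $1$ when $P=Q$. By (5), therefore,
$$D_\star(P,Q)=\frac1\pi\int_0^\infty D(s)\,ds,\qquad D(s)=-\sum_i\log\lambda_i+\frac2\theta\big(1-\mathbb E_{Y\sim Q}\,k_s\big).$$
The integrand can be negative, so we separate out the large eigenvalues. Put
$$x_i=\min\{\lambda_i,7\}-1\in(-1,6],\qquad\bar\rho=\min\{\rho,2\},\qquad2u=\sum_i\log(1+\theta x_i)+\theta\bar\rho .$$
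Then $\mathbb E_{Y\sim Q}\,k_s\le e^{-u}\le(1-\theta)^{-d/2}$. Taylor's formula and Cauchy–Schwarz give
$$1-e^{-u}\ge u-\tfrac12(1-\theta)^{-d/2}u^2,\qquad\log(1+\theta x_i)\ge\theta x_i-\frac{\theta^2x_i^2}{2(1-\theta)},$$
$$(2u)^2\le\frac{\theta^2(d+1)}{(1-\theta)^2}\Big(\sum_ix_i^2+\bar\rho^2\Big).$$
Since $\kappa\theta(d+3)/4\le1/36$, these combine to
$$\frac2\theta(1-e^{-u})\ge\sum_ix_i+\bar\rho-\frac1{36}\Big(\sum_ix_i^2+\bar\rho^2\Big).$$

Let $\psi(x)=x-\log(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx}$. The ratio $\psi(x)/x^2$ is decreasing and $\psi(6)>4$, so $\psi(x)\ge x^2/9$ on $(-1,6]$. Splitting $\psi$ into two halves gives
$$\psi(x_i)\ge\frac{x_i^2}{18}+2\cdot\mathbf 1\{\lambda_i\ge7\}.$$
It follows that
$$D(s)\ge\frac1{36}\Big(\sum_ix_i^2+\bar\rho\Big)+\sum_ie_i(s),\qquad e_i(s)=\Big(2-\log\frac{\lambda_i}7\Big)\mathbf 1\{\lambda_i\ge7\}.$$
Finally, $M_s\succeq\frac12(\Sigma_s+\Gamma_s)$ implies
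$$\chi_s\le2\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2+\min\{2\rho,4\}\le2\Big(\sum_ix_i^2+\bar\rho\Big).$$
Thus $D(s)\ge\chi_s/72+\sum_ie_i(s)$.

*Step 3: compensation across scales.* We show that $\int_0^\infty e_i\,ds\ge0$. The eigenvalue $\lambda_i(s)$ is a min-max of the ratios
$$\frac{w^\top\Gamma w+s^2}{w^\top\Sigma w+s^2},\qquad|w|=1 .$$
It is continuous and tends to $1$ as $s\to\infty$. For $s<t$, the ratios show that $\lambda_i(s)\le(t/s)^2\lambda_i(t)$. They also show that $\lambda_i(t)\ge7$ implies $\lambda_i(s)\ge7$.

Hence $\{\lambda_i\ge7\}$ is either empty or an interval $(0,s_i]$ with $\lambda_i(s_i)=7$. In the second case,
$$\int_0^{s_i}\log\frac{\lambda_i(s)}7\,ds\le\int_0^{s_i}2\log\frac{s_i}s\,ds=2s_i,$$
as required. Lemma A.1 now gives $D_\star\ge\Delta/72$, and its first inequality gives strict propriety. ∎

### C.2 Proof of Theorem 3.3

By Theorems 3.1 and 3.2, $S_\star$ is $K$-optimal with $K=20\cdot72\cdot23(d+3)$.

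For the lower bound, let $S$ be 1-stable and proper. Let $\omega$ range over strictly lower triangular matrices, a space of dimension $n_d=d(d-1)/2$. Let $P_\omega$ be the centred Gaussian with factor $I+\omega$, with density $p_\omega$.

The function $f(\omega,y)=S(P_\omega,y)$ is 1-Lipschitz in $\omega$ and jointly Borel. By the theorems of Rademacher and Fubini, there are points $\omega$ arbitrarily close to $0$ at which $f(\cdot,y)$ is differentiable for almost every $y$. Fix such a point. For a coordinate $a=(i,j)$, put $\omega'=\omega+te_a$. As $t\to0$, dominated convergence gives
$$\frac{D_S(P_{\omega'},P_\omega)+D_S(P_\omega,P_{\omega'})}{t^2}=-\int\frac{f(\omega',y)-f(\omega,y)}t\,\frac{p_{\omega'}(y)-p_\omega(y)}t\,dy\ \longrightarrow\ I_a:=-\int\partial_af\,\partial_ap_\omega\,dy .$$
Since $|\nabla_\omega f|\le1$,
$$\sum_aI_a\le\big(\mathbb E_{P_\omega}|\nabla_\omega\log p_\omega|^2\big)^{1/2}.$$
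At $\omega=0$ we have $\partial_a\log p_\omega=y_iy_j$, so the right side equals $\sqrt{n_d}$. For $\omega$ close to $0$, some coordinate $a=(i,j)$ therefore has $I_a\le2/\sqrt{n_d}\le4/d$.

Let $w=(e_i+e_j)/\sqrt2$, and let $S'(P,y)$ be half the CRPS of the law of $w^\top X$, $X\sim P$, at $w^\top y$. This score is proper. It is 1-stable, because the derivatives of the Gaussian CRPS in the mean and the standard deviation are bounded by $1$ and $1/\sqrt\pi$. The CRPS divergence between centred normals with standard deviations $\sigma'$ and $\sigma$ is
$$\frac{\sqrt{2\sigma^2+2\sigma'^2}-\sigma-\sigma'}{\sqrt\pi}\sim\frac{(\sigma'-\sigma)^2}{4\sqrt\pi\,\sigma}\qquad(\sigma'\to\sigma).$$
Here $\sigma=|(I+\omega)^\top w|$. At $\omega=0$ this equals $1$, and its derivative in the coordinate $a$ equals $1/2$. Since $32\sqrt\pi<60$, for $\omega$ close to $0$ we get
$$\lim_{t\to0}t^{-2}D_{S'}(P_{\omega'},P_\omega)\ge\tfrac1{60}.$$
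So $D_{S'}\le KD_S$ requires $K\ge d/240$. ∎

## D Ensemble scores

Write $H(P)=\mathbb E_{Y\sim P}S(P,Y)$ for the entropy of the score under discussion. For $P,Q\in\mathcal P_1$, put $\xi=Q-P$, $P_t=P+t\xi$ and $h(t)=H(P_t)$. We write $\tilde x=(x,1)\in\mathbb R^{d+1}$.

### D.1 Proof of Theorem 3.4(i)

The function $\nu$ is a seminorm of the matrix $(x_1,\dots,x_m)$, bounded by $\sqrt{d/m}$ times its Frobenius norm. Couple the members of two predictions $P,P'$ optimally. Each expectation in (4) then changes by at most $\sqrt d\,W(P,P')$, which proves the Lipschitz claims.

The energy score is strictly proper on $\mathcal P_1$ [2], so let $m\ge3$. We have $h(t)=\int\nu\,dP_t^{\otimes m}$, and (4) gives
$$D_m(P,Q)=h(0)+h'(0)-h(1)=-\int_0^1(1-t)h''(t)\,dt,$$
$$h''(t)=m(m-1)\int\nu\ d\big(\xi\otimes\xi\otimes P_t^{\otimes(m-2)}\big).$$
Let $\hat C$ be the empirical covariance in the definition of $\nu$. A Schur complement shows that
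$$\det(s^2I+\hat C)=\det\Big(\operatorname{diag}(s^2I,0)+\frac1m\sum_i\tilde x_i\tilde x_i^\top\Big).$$
Given $X_3,\dots,X_m$, define
$$B=m\operatorname{diag}(s^2I,0)+\sum_{i\ge3}\tilde X_i\tilde X_i^\top\succ0,\qquad F(a,z)=\det(B+aa^\top+zz^\top),$$
$$\mathcal E_B(\xi)=-\iint\log F(\tilde x,\tilde y)\,d\xi(x)\,d\xi(y).$$
The integrand in (5) is nonnegative and $\nu$ has linear growth, so Fubini's theorem applies. Since $\xi$ has total mass zero, we obtain
$$D_m(P,Q)=\frac{m(m-1)}\pi\int_0^\infty\!\!\int_0^1(1-t)\ \mathbb E_{X_3,\dots,X_m\sim P_t}\,\mathcal E_B(\xi)\ dt\,ds .\tag{9}$$

Put $q(x)=\tilde x^\top B^{-1}\tilde x$ and $u(x)=B^{-1/2}\tilde x/\sqrt{1+q(x)}$. The matrix determinant lemma gives
$$F(\tilde x,\tilde y)=\det B\,(1+q(x))(1+q(y))\big(1-\langle u(x),u(y)\rangle^2\big).$$
Terms of $\log F$ that depend on at most one variable integrate to zero. Expanding the remaining logarithm yields
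$$\mathcal E_B(\xi)=\sum_{k\ge1}\frac1k\Big\|\int(uu^\top)^{\otimes k}d\xi\Big\|_F^2\ \ge0 .\tag{10}$$
Termwise integration is allowed because the series is dominated by $\log(1+q(x))$.

If (10) vanishes, the bounded random matrix $uu^\top$ has the same moments, and hence the same law, under $P$ and $Q$. This matrix determines $x$, because $B^{1/2}uu^\top B^{1/2}$ is a positive multiple of $\tilde x\tilde x^\top$. Thus $P=Q$. By (9), $S_m$ is strictly proper. ∎

### D.2 Standardized coordinates

Let $P,Q$ be Gaussian and fix $s$. Apply the map $x\mapsto M_s^{-1/2}(x-\mu-b/2)$. It acts linearly on $\tilde x$ and multiplies $F$ by a constant, so it preserves $\mathcal E_B(\xi)$. Keeping the names $\Sigma,\Gamma,M$ in the new coordinates, we have
$$P=\mathcal N(-v/2,\Sigma),\qquad Q=\mathcal N(v/2,\Gamma),\qquad B=m\operatorname{diag}(A,0)+\sum_{i\ge3}\tilde X_i\tilde X_i^\top,\qquad A=I-M\succ0 .\tag{11}$$
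In particular $\Sigma,\Gamma\preceq2I$ and $|v|\le2$. The original $\chi_s$ becomes
$$\chi=\tfrac12\|\Gamma-\Sigma\|_F^2+|v|^2 .$$

Let $G_\tau=\mathcal N\big((\tau-\frac12)v,\,(1-\tau)\Sigma+\tau\Gamma\big)$. For smooth $\varphi$ whose derivatives up to order two grow polynomially, Gaussian integration by parts gives
$$\int\varphi\,d\xi=\int_0^1\mathbb E_{G_\tau}\Big[\langle v,\nabla\varphi\rangle+\tfrac12\langle\Gamma-\Sigma,\nabla^2\varphi\rangle\Big]d\tau .\tag{12}$$

### D.3 Proof of Theorem 3.4(ii)

Work in the coordinates (11), and let $t\in[\frac14,\frac34]$. We have $\frac12P_{1/2}\le P_t\le\frac32P_{1/2}$ and $\operatorname{diag}(A,0)+\int\tilde x\tilde x^\top dP_{1/2}=I$. Hence
$$\tfrac{m-2}2I\preceq\mathbb EB\preceq\tfrac{3m}2I .$$
The vectors $\tilde X_i$ are sub-Gaussian with an absolute constant. For $n\ge d+1$ such i.i.d. vectors, the empirical second moment matrix is within $C\sqrt{d/n}$ of its mean in operator norm, with probability at least $1/2$ [23, Theorem 5.39 and Remark 5.40]. For $C_0$ large, the event
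$$\tfrac m4I\preceq B\preceq2mI$$
therefore has probability at least $1/2$. Fix $B$ in this event.

Let $V=\int\tilde x\tilde x^\top d\xi$, so that $\|V\|_F^2=2\chi$. We may assume $V\ne0$. Put
$$T=\frac V{\|V\|_F},\qquad\varphi(x)=\tilde x^\top T\tilde x\ \frac{q(x)}{1+q(x)} .$$
We have $q\le4|\tilde x|^2/m$, $|\nabla q|\le8|\tilde x|/m$ and $\|\nabla^2q\|_F\le8\sqrt d/m$. The product rule gives
$$|\nabla\varphi|\le\frac{C|\tilde x|^2|T\tilde x|}m,\qquad\|\nabla^2\varphi\|_F\le C\Big(\frac{|\tilde x|^2+\sqrt d\,|\tilde x||T\tilde x|}m+\frac{|\tilde x|^3|T\tilde x|}{m^2}\Big).$$
Under $G_\tau$ we have $\mathbb E|T\tilde x|^2\le C$ and $\mathbb E|\tilde x|^6\le Cd^3$. Both bounds thus have expectation at most $Cd/m$. By (12), for $C_0$ large,
$$\Big|\int\varphi\,d\xi\Big|\le\frac{Cd}m\|V\|_F\le\tfrac12\|V\|_F .$$
Consequently,
$$\Big\|\int\frac{\tilde x\tilde x^\top}{1+q}\,d\xi\Big\|_F\ge\int\frac{\tilde x^\top T\tilde x}{1+q}\,d\xi=\|V\|_F-\int\varphi\,d\xi\ge\tfrac12\|V\|_F .$$
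The first term of (10), together with $B\preceq2mI$, now gives $\mathcal E_B(\xi)\ge\chi_s/(8m^2)$. Insert this in (9), using $\int_{1/4}^{3/4}(1-t)\,dt=1/4$ and Lemma A.1:
$$D_m\ge\frac{m-1}{64m}\,\Delta .$$
This is at least $\Delta/72$ once $m\ge9$. ∎

### D.4 Proof of Theorem 3.4(iii)

For $m$ close to $d$, the matrix $B$ can be nearly singular with high probability. The expansion (10) then degenerates, and we use a different one. We prove the following statement.

**Claim.** *There are $\eta,c>0$, depending only on $d$ and $m$, such that every configuration (11) with $\chi\le\eta$ satisfies $\mathbb E_{X_3,\dots,X_m\sim P}\,\mathcal E_B(\xi)\ge c\chi$.*

*Step 1: the claim suffices.* Since $P_t\ge(1-t)P$, the claim and (9) give
$$D_m\ge\frac{c(m-1)}\pi\int_0^\infty\chi_s\mathbf 1\{\chi_s\le\eta\}\,ds .$$
The function $\chi_s$ is continuous, decreases to zero, is at most $2d+4$, and satisfies $\chi_{2s}\ge\chi_s/16$. If it ever exceeds $\eta$, choose $s_0$ with $\chi_{s_0}=\eta$. Then
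$$\int_0^{s_0}\chi_s\,ds\le(2d+4)s_0\le\frac{16(2d+4)}\eta\int_{s_0}^{2s_0}\chi_s\,ds .$$
The scales with $\chi_s\le\eta$ thus carry a fixed fraction of $\int\chi_s\,ds$, and Lemma A.1 applies.

*Step 2: bounded test functions.* Let $B\succeq0$ have corank at most $2$. Write $B[a]=B+aa^\top$, and let $\operatorname{adj}$ denote the adjugate, so that
$$F(a,z)=\det B[a]+z^\top(\operatorname{adj}B[a])z .$$
With $Z\sim\mathcal N(0,I_{d+1})$, put
$$f(a)=\mathbb EF(a,Z)=\det B[a]+\operatorname{tr}\operatorname{adj}B[a],\qquad f_0=\mathbb Ef(Z)>0 .$$
Where the denominators are positive, define
$$K_B(a,z)=1-\frac{f_0F(a,z)}{f(a)f(z)},\qquad\Psi(x)=\frac{\operatorname{adj}B[\tilde x]}{f(\tilde x)} .$$
Then $\Psi\succeq0$, $\operatorname{tr}\Psi\le1$, and
$$K_B(\tilde x,z)=1-\frac{f_0}{f(z)}\big(1+\langle\Psi(x),zz^\top-I\rangle\big).$$
As $z$ ranges over the nonempty open set $\{f>0\}$, the matrices $zz^\top-I$ span all symmetric matrices. So constants and products $\prod_jK_B(\tilde x,z_j)$ span the polynomials in $\Psi(x)$.

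Suppose now that $B\succ0$. Then $F(a,z)=\det B\cdot[\phi(a),\phi(z)]$, where
$$\phi(a)=\big(1+a^\top B^{-1}a,\ B^{-1/2}aa^\top B^{-1/2}\big),\qquad[(t,U),(t',U')]=tt'-\langle U,U'\rangle .$$
This bilinear form has exactly one positive direction. The vector $e=\mathbb E\phi(Z)$ has $[e,e]>0$, so the form is negative definite on the orthogonal complement of $e$. That complement contains $w(a)=\phi(a)/f(a)-e/f_0$, and
$$K_B(a,z)=-f_0\det B\cdot[w(a),w(z)].$$
Hence $K_B$ is a positive semidefinite kernel. It has $K_B(a,a)<1$, because $F(a,a)>0$.

Expanding $-\log(1-K_B)$ as in (10) gives $\mathcal E_B(\xi)=\sum_k\frac1k\iint K_B^k\,d\xi\,d\xi$. The series is dominated by $-\log(1-K_B(\tilde x,\tilde x))-\log(1-K_B(\tilde y,\tilde y))$, which grows logarithmically. Cauchy–Schwarz in the $k$-th tensor power of the feature space then gives
$$\Big|\int\prod_{j=1}^kK_B(\tilde x,z_j)\,d\xi(x)\Big|^2\le k\,\mathcal E_B(\xi).\tag{13}$$

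*Step 3: passing to a limit.* Suppose the claim fails. Then there are configurations, indexed by $n$, with $0<\chi^{(n)}\to0$ and $\mathbb E\,\mathcal E^{(n)}/\chi^{(n)}\to0$. Along a subsequence,
$$A^{(n)}\to A,\qquad\Sigma^{(n)}\to\Sigma=I-A,\qquad\frac{(v^{(n)},\,\Gamma^{(n)}-\Sigma^{(n)})}{\sqrt{\chi^{(n)}}}\to(v_*,U_*)\ne0 .$$
Define the functional
$$\zeta(\varphi)=\mathbb E_{\mathcal N(0,\Sigma)}\big[\langle v_*,\nabla\varphi\rangle+\tfrac12\langle U_*,\nabla^2\varphi\rangle\big].$$
It vanishes on constants, but not on all linear and quadratic functions. We obtain a contradiction by showing $\zeta=0$.

Realize the members as $X_i^{(n)}=-v^{(n)}/2+(\Sigma^{(n)})^{1/2}Z_i$, with fixed standard Gaussian vectors $Z_i$. Along a further subsequence, almost surely $\mathcal E^{(n)}/\chi^{(n)}\to0$, $X_i^{(n)}\to X_i$ and $B^{(n)}\to B$.

Let $V=\operatorname{ran}\Sigma$. Since $A+\Sigma=I$, the range of $\operatorname{diag}(A,0)$ and the vectors $\tilde x$ with $x\in V$ together span $\mathbb R^{d+1}$. So each $\tilde X_i$ almost surely raises the rank until it is full, and
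$$\operatorname{rank}B=\min\{d+1,\ \operatorname{rank}A+m-2\}.$$
Since $m\ge d+1$, the corank is at most $2$. It equals $2$ only if $A=0$ and $m=d+1$.

*Step 4: corank at most one.* For large $n$, the denominators $f^{(n)}(\tilde x)\ge\operatorname{tr}\operatorname{adj}B^{(n)}$ are bounded below. The test functions in (13) therefore converge together with two derivatives, under a common polynomial bound. By (12) and (13), $\zeta(g\circ\Psi)=0$ for all polynomials $g$. Since $\Psi$ is bounded, approximation in $C^2$ extends this to all smooth $g$.

On the open set $O=\{x:\det B[\tilde x]>0\}$ we have $\Psi\succ0$ and $\operatorname{tr}\Psi<1$, whereas $\operatorname{tr}\Psi=1$ outside $O$. Moreover, on $O$,
$$\tilde x\tilde x^\top=(1-\operatorname{tr}\Psi)\Psi^{-1}-B,$$
so $x$ is a smooth function of $\Psi$ there. Using a cutoff, every $\varphi\in C_c^\infty(O)$ can be written as $g\circ\Psi$ with $g$ smooth. Thus $\zeta$ vanishes on $O$. By the spanning property in Step 3, $O$ meets $V$.

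Integrating by parts along $V$ writes
$$\zeta(\varphi)=\sum_{|\alpha|\le2}\mathbb E_{\mathcal N(0,\Sigma)}[\,p_\alpha\,\partial^\alpha\varphi\,],$$
where the $\partial^\alpha$ are derivatives along $V^\perp$ and the $p_\alpha$ are polynomials on $V$. Each $p_\alpha$ must vanish on the nonempty relatively open set $O\cap V$, and hence identically. So $\zeta=0$.

*Step 5: corank two.* Now $\Sigma=I$. The functional $\zeta$ is a finite signed measure with a density, and $\xi^{(n)}/\sqrt{\chi^{(n)}}\to\zeta$ in total variation. The points $X_3,\dots,X_m$ span an affine subspace $E$ of dimension $d-2$. The test functions in (13) are bounded by $1$ and converge outside $E$. So $\zeta$ annihilates all polynomials in $\Psi$, and its image under $\Psi$ is zero.

For $x\notin E$, the matrix $\Psi(x)$ is the projection onto the kernel of $B[\tilde x]$. It thus records the hyperplane through $E$ and $x$. If $\ell,\ell'$ are affine functions vanishing on $E$, then $\operatorname{sign}(\ell\ell')$ depends only on that hyperplane. Therefore
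$$\int\operatorname{sign}(\ell\ell')\,d\zeta=0 .$$
This holds for almost every $(X_3,\dots,X_m)$, and so for a dense set of pairs $(\ell,\ell')$. By dominated convergence it holds for all nonzero affine $\ell,\ell'$. Taking $\ell'=1$ shows that $\zeta$ vanishes on all half-spaces. By the Cramér–Wold theorem, $\zeta=0$. ∎

### D.5 Proof of Theorem 3.5

*Step 1: the entropy involves only $m$ points.* The polynomial $(t,t')\mapsto\mathbb E_{Y\sim P_{t'}}S(P_t,Y)$ is affine in $t'$. By propriety it is at least $h(t')$, with equality at $t'=t$. Hence
$$\mathbb E_{Y\sim P_{t'}}S(P_t,Y)=h(t)+(t'-t)h'(t),\tag{14}$$
first for $0<t<1$ and then for all $t\in[0,1]$ by continuity.

Apply (14) to the segment from $\delta_0$ to an arbitrary $P\in\mathcal P_1$, and write $h(t)=\sum_kh_kt^k$. At $(t,t')=(0,1)$ it gives $h_0+h_1=\mathbb E_{Y\sim P}S(\delta_0,Y)$. At $t'=0$ it gives
$$S\big((1-t)\delta_0+tP,\ 0\big)=\sum_k(1-k)h_kt^k .$$
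Each coefficient on the left is an integral against $P^{\otimes m}$ of a fixed linear combination of copies of $\sigma$, with some arguments set to zero. Summing the $h_k$, we obtain a Lipschitz function $g$ on $(\mathbb R^d)^m$ such that
$$H(P)=\int g\,dP^{\otimes m}\qquad\text{for all }P\in\mathcal P_1 .$$

For any $P,Q$, equation (14) also gives $D_S(P,Q)=h(0)+h'(0)-h(1)$. This is a fixed linear combination of integrals $\int g\,d(R_1\otimes\dots\otimes R_m)$ with $R_i\in\{P,Q\}$. Its coefficients sum to zero.

*Step 2: $d$ points do not reveal a hyperplane.* Choose $w$ uniformly and $a$ standard normal, and then draw $X_1,\dots,X_d$ from $Q_0$. We claim that their joint law has a density on $(\mathbb R^d)^d$.

Write the hyperplane $\{w^\top x=a\}$ as a graph $x_d=c^\top x'+c_0$. The coefficients $(c,c_0)$ and the projections $X_1',\dots,X_d'\in\mathbb R^{d-1}$ have a joint density. The projections are almost surely affinely independent. Given them, the last coordinates of the $X_i$ are an invertible linear function of $(c,c_0)$. This proves the claim.

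Since $m\le d$, Rademacher's theorem now shows that, for almost every $(w,a)$, the function $g$ is differentiable $Q_0^{\otimes m}$-almost everywhere.

*Step 3: the first-order term vanishes.* Fix such a pair $(w,a)$. A draw from $Q_\varepsilon$ is $X_i+\varepsilon Z_iw$, with $X_i\sim Q_0$ and an independent standard normal $Z_i$. Since $g$ is Lipschitz and $\mathbb EZ_i=0$, dominated convergence gives
$$\int g\,d(R_1\otimes\dots\otimes R_m)=\int g\,dQ_0^{\otimes m}+o(\varepsilon)$$
for every choice of $R_i\in\{Q_0,Q_\varepsilon\}$. By Step 1, $D_S(Q_0,Q_\varepsilon)=o(\varepsilon)$.

The value of $\Delta$ follows from (2). By Theorem 3.2, $D_\star(Q_0,Q_\varepsilon)\ge\varepsilon/360$, so $S$ is not $K$-optimal for any finite $K$. ∎

## E Finite-sample error

Put $\Lambda=23(d+3)$.

### E.1 Proof of Corollary 3.6

All pairs under consideration have $\|M\|\le2R^2$ and $W\le3R\sqrt d$. Lemma A.1 and Theorem 3.2 give $W^2\le CR\,D_\star$, which is the first inequality.

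Let $Z_f=S_\star(f(X),Y)-S_\star(Q(X),Y)$, so that $\mathbb EZ_f=\mathcal R(f)$. By stability,
$$|Z_f|\le Cd^2R,\qquad\mathbb EZ_f^2\le\Lambda^2\,\mathbb E\,W(f(X),Q(X))^2\le Cd^2R\,\mathcal R(f).$$
Apply Bernstein's inequality and a union bound over an $\eta$-net, and extend to $\mathcal F$ by stability. With probability at least $1-\alpha$, the sample means $\bar Z_f$ satisfy
$$|\bar Z_f-\mathcal R(f)|\le\tfrac13\mathcal R(f)+\frac{Cd^2R}n\log\frac{2\mathfrak N(\eta)}\alpha+3\Lambda\eta\qquad\text{for all }f\in\mathcal F .$$
Since $\bar Z_{\hat f}\le\bar Z_f$ for every $f$, the second inequality follows. ∎

### E.2 Proof of Proposition 3.7

By invariance, take $a=0$ and $w=e_d$, and write $y=(y',y_d)$.

(i) At bandwidth $\gamma$, the Gaussian kernel score of $Q_{\sqrt\tau}$ is
$$\psi(\tau,y)=\frac12+\frac{c_1}{\sqrt{\gamma^2+4\tau}}-\frac{c_2}{\sqrt{\gamma^2+2\tau}}\exp\Big(-\frac{|y'|^2}{\gamma^2+2}-\frac{y_d^2}{\gamma^2+2\tau}\Big),$$
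where $c_1,c_2>0$ depend only on $d$ and $\gamma$. Its first two derivatives in $\tau\ge0$ are uniformly bounded. For $Y\sim Q_\varepsilon$, the variables
$$Z_\varepsilon=\varepsilon^{-2}\big(\psi(0,Y)-\psi(\varepsilon^2,Y)\big)$$
are therefore uniformly bounded.

By propriety, $\tau\mapsto\mathbb E\psi(\tau,Y)$ is stationary at $\tau=\varepsilon^2$, so $\mathbb EZ_\varepsilon=O(\varepsilon^2)$. The variance of $Z_\varepsilon$ tends to that of $\partial_\tau\psi(0,(Y',0))$, which is positive because $d\ge2$. If $n\to\infty$ and $n\varepsilon^4\to0$, Lindeberg's theorem shows that the sum of $n$ copies, divided by $\sqrt n$, tends to a centred nondegenerate normal law. The sum is thus negative with probability tending to $1/2$.

(ii) The difference $S_\star(Q_0,Y)-S_\star(Q_\varepsilon,Y)$ has absolute value at most $\Lambda\varepsilon$ and mean at least $\varepsilon/360$. Hoeffding's inequality gives the claim. ∎
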